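# The Price of Squared Loss in Contextual Bandits with Uninformed Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with uninformed feedback graphs, the learner must act before knowing which losses each action reveals. Zhang, Zhang, Luo and Mineiro (2024) reduce this problem to online regression on the losses and the graphs. They obtain regret of order $\sqrt{\alpha T}$ for independence number $\alpha$, and argue that the graphs should be learned with log loss rather than squared loss. We determine how much this choice matters. A simple algorithm with a squared loss oracle attains regret of order $\alpha\sqrt T$. If one-way functions exist, no polynomial-time learner improves this by a polynomial factor, even when it knows the function classes and the code of the oracles, unless ignoring the graph already does so. In the same sense, their log loss bound is optimal, including its dependence on the regret of the graph oracle. The hard instances come with polynomial-time regression algorithms whose guarantees hold on every data sequence.

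## 1. Introduction

We study the limits of efficient learning in contextual bandits with feedback graphs. In each of $T$ rounds, a learner sees a context, plays one of $K$ actions, and observes the losses of the out-neighbors of that action in a directed graph. If the graph is announced in advance and has independence number $\alpha$, an online regression oracle for the losses with regret $\mathbf{Reg}_{\sf Sq}$ yields regret $\tilde O(\sqrt{\alpha T\,\mathbf{Reg}_{\sf Sq}})$ (Zhang et al., 2023).

Zhang et al. (2024) treat the *uninformed* case, in which the graph is not announced. Their algorithm SquareCB.UG predicts the graph using a second oracle, with log loss regret $\mathbf{Reg}_{\sf Log}$, and guarantees regret

$$\tilde O\Big(\sqrt{\alpha T\max\{\mathbf{Reg}_{\sf Sq},\mathbf{Reg}_{\sf Log}\}}\Big).\tag{1}$$

A main message of their paper is that log loss is essential for this second oracle. The evidence is a step in their analysis, so it remains possible that another algorithm does equally well with squared loss, or pays less than (1) for learning the graph.

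**Contributions.** We settle both questions for partially revealed graphs. Let $R_F$ and $R_G$ be the regrets of the loss oracle and the graph oracle. For $R_F\le R_G$, the best guarantee of a polynomial-time learner is as follows, up to a factor $T^\eta$ for any fixed $\eta>0$ and assuming one-way functions.

| Graph oracle | Optimal regret |
|---|---|
| log loss | $\min\{T,\ \sqrt{KTR_F},\ \sqrt{\alpha TR_G}\}$ |
| squared loss | $\min\{T,\ \sqrt{KTR_F},\ \alpha\sqrt{TR_G}\}$ |

We prove both lower bounds (Theorem 3.2) and the upper bound for squared loss (Theorem 3.1). Thus squared loss keeps the $\sqrt T$ rate and costs a factor $\sqrt\alpha$. The factor disappears for deterministic graphs. For random graphs, it can be the difference between regret about $T^{3/4}$ and nearly linear regret on the same pair of small classes (Corollary 3.3). The construction also shows that the graph oracle cannot be dropped when graphs are fully revealed (Theorem 3.4).

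The lower bounds do not restrict how the learner uses its oracles. It may restart them, reweight its data, impute missing losses, or inspect their state. The main difficulty is therefore to build classes on which regression is efficient for all data, including fabricated data, while exploration remains hard.

**Related works.** Feedback graphs were introduced by Mannor and Shamir (2011), and their minimax rates were classified by Alon et al. (2015). The lower bounds of Cohen et al. (2016) for hidden graphs, Esposito et al. (2022) for random graphs, and Wen et al. (2024) for cross-learning are information-theoretic. Foster and Krishnamurthy (2021) use log loss for first-order bounds and show that the least-squares plug-in rule fails to attain them. That result concerns one rule, whereas ours covers all efficient learners.

The closest computational result we know is that of Golowich et al. (2024). They separate reward-free reinforcement learning from realizable regression under a variant of the LPN assumption. In their separation both tasks are hard, and the gap is in running time. Here regression takes polynomial time, and the gap is in regret.

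Several ingredients are borrowed. Examples that disclose earlier pseudorandom values but not later ones come from Blum (1994). We obtain them by running the generator of Bellare and Yee (2003) backwards. Hiding a seed in coded labels goes back to Decatur et al. (1999) and Servedio (2000). Our use of hashing against leakage follows Trevisan and Vadhan (2000) and Davì et al. (2010). Our algorithm combines inverse-gap weighting (see Foster and Rakhlin, 2020) with a variant of the Turán-based sampling of Cohen et al. (2016).

## 2. Preliminary

In round $t$, the environment picks a context $x_t\in\mathcal X$, losses $\ell_t\in[0,1]^K$, and a graph $G_t$, which we identify with its adjacency matrix. The learner sees $x_t$ and plays $i_t$. It then sees row $i_t$ of $G_t$ and every $\ell_{t,j}$ with $G_{t,i_t,j}=1$. This is the *partially revealed* setting. In the *fully revealed* setting, it sees all of $G_t$ after playing. Every graph in this paper has all self-loops.

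**Realizability and oracle assumptions.**

**Assumption 2.1.** There are known classes $\mathcal F,\mathcal G$ and unknown $f^\star\in\mathcal F$, $g^\star\in\mathcal G$ such that, given $x_t$ and the past, $\ell_t$ and $G_t$ are independent with means $f^\star(x_t,\cdot)$ and $g^\star(x_t,\cdot,\cdot)$.

The independence is implicit in the proof of (1). The regret $\mathbf{Reg}_{\sf CB}$ is the expectation of the *cumulative gap* $\sum_t\big(f^\star(x_t,i_t)-\min_i f^\star(x_t,i)\big)$.

An oracle repeatedly commits to a predictor and then receives an example.

- For $\mathsf{AlgSq}$, an example consists of a context $x$, any set $S$ of actions, and labels $y\in[0,1]^S$. The loss of $f$ is $\sum_{j\in S}(f(x,j)-y_j)^2$.
- For $\mathsf{AlgLog}$ and $\mathsf{AlgSqG}$, an example consists of a context $x$, an action $i$, and a whole row $y\in\{0,1\}^K$, as in the partially revealed setting. The loss of $g$ is $\sum_j\ell(g(x,i,j),y_j)$, where $\ell$ is the log loss or the squared loss, respectively.

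The bounds $\mathbf{Reg}_{\sf Sq}\ge1$, $\mathbf{Reg}_{\sf Log}$ and $\mathbf{Reg}_{\sf SqG}$ must hold against every function in the class, on **every** sequence of $T$ examples. An entry on which the predictor and the comparator agree contributes zero regret. An oracle is *proper* if its predictors lie in the convex hull of the class. Bound (1) is Theorem 3.1 of Zhang et al. (2024), and it assumes proper oracles.

**Independence number.** Let $\alpha(G)$ be the largest size of a set with no edge between distinct members. Let $\alpha(g,x)$ be the least value of $\mathbb E\,\alpha(G)$ over random graphs with mean $g(x,\cdot,\cdot)$, and let $\alpha(\mathcal G)=\sup_{g,x}\alpha(g,x)$. By Turán's theorem, a set $V$ spans at least $|V|^2/(2\alpha(G))$ directed edges, counting loops. So, by Jensen's inequality, if $M=g(x,\cdot,\cdot)$ and $\alpha(g,x)\le\alpha$, then

$$\sum_{i,j\in V}M_{ij}\ge\frac{|V|^2}{2\alpha}.\tag{2}$$

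**Computation.** *Efficient* means randomized time polynomial in $T$, with advice of polynomial length. Numerical routines are run to polynomially many bits. We suppress their exponentially small errors, for which our estimates leave room.

**Assumption 2.2.** There is a one-way function secure against polynomial-size circuits.

Equivalently, there are pseudorandom generators of any polynomial stretch secure against such circuits (Håstad et al., 1999).

## 3. Algorithm and Regret Bounds

Our algorithm explores uniformly over nested sets of actions. Each set keeps the half of its predecessor that is predicted to be observed least often. For a matrix $M$ and a nonempty set $V$, write $M(V,j)=|V|^{-1}\sum_{i\in V}M_{ij}$.

> **Algorithm 1.** Input: an integer $L\ge0$. Set $\mu=2^{-L}$ and $J=\lfloor\log_2K\rfloor+1$. In round $t$:
>
> 1. Obtain $\hat f=f_t(x_t,\cdot)$ from $\mathsf{AlgSq}$ and $\hat M=g_t(x_t,\cdot,\cdot)$ from $\mathsf{AlgSqG}$. Let $\Delta_i=\hat f_i-\min_j\hat f_j$.
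> 2. For $l=0,\dots,L$, start from $V=\{i:\Delta_i\le2^{-l}\}$. While $V\ne\emptyset$, spread probability $\omega_l=2^{l-1}\mu/J$ uniformly over $V$, and then replace $V$ by its $\lfloor|V|/2\rfloor$ members with the smallest $\hat M(V,\cdot)$.
> 3. Put the remaining probability on an action with $\Delta_i=0$. Sample $i_t$ and give the observations to both oracles.

Each level uses at most $J$ sets, so Step 2 assigns total probability less than one.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, $\alpha(\mathcal G)\le\alpha$, and graphs are partially revealed. With a suitable $L$ and possibly improper oracles, Algorithm 1 guarantees*
$$\mathbf{Reg}_{\sf CB}=\tilde O\Big(\sqrt{\alpha T\,\mathbf{Reg}_{\sf Sq}}+\alpha\sqrt{T\,\mathbf{Reg}_{\sf SqG}}\Big).$$
*If $g^\star$ is $\{0,1\}$-valued, rounding $\hat M$ to $\{0,1\}$ improves the second term to $\sqrt{\alpha T\,\mathbf{Reg}_{\sf SqG}}$.*

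Our main result shows that neither this bound nor (1) can be improved efficiently.

**Theorem 3.2.** *Suppose Assumption 2.2 holds and fix $\eta>0$. Let $\alpha\le K$, $R_F$ and $R_G$ be functions of $T$ with values in $[T^\eta,T]$. In each case below, there are finite classes $\mathcal F,\mathcal G$ with $\alpha(\mathcal G)\le\alpha$, and an efficient proper $\mathsf{AlgSq}$ with $\mathbf{Reg}_{\sf Sq}\le R_F$, such that the following holds for partially revealed graphs.*

*(a) There is an efficient $\mathsf{AlgSqG}$ with $\mathbf{Reg}_{\sf SqG}\le R_G$, and every efficient learner has*
$$\mathbf{Reg}_{\sf CB}\ge T^{-\eta}\min\big\{T,\ \sqrt{KTR_F},\ \alpha\sqrt{TR_G}\big\}.$$

*(b) There is an efficient proper $\mathsf{AlgLog}$ with $\mathbf{Reg}_{\sf Log}\le R_G$, and every efficient learner has*
$$\mathbf{Reg}_{\sf CB}\ge T^{-\eta}\min\big\{T,\ \sqrt{KTR_F},\ \sqrt{\alpha TR_G}\big\}.$$

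*For each learner and all large $T$, the bound holds on an instance satisfying Assumption 2.1 whose contexts and losses are fixed in advance.*

SquareCB ignores the graph and has regret $O(\sqrt{KTR_F})$ (Foster and Rakhlin, 2020). Hence (a) is tight when $R_F\le\alpha R_G$, and (b) is tight when $R_F\le R_G$. Outside these ranges, the upper bounds already equal the bound for announced graphs.

The two kinds of oracle can also be compared on one problem.

**Corollary 3.3.** *Suppose Assumption 2.2 holds, $K=T$, and $T^\eta\le\alpha\le\sqrt T$. There are classes with $\ln|\mathcal F|,\ln|\mathcal G_0|\le T^\eta$ and $\alpha(\mathcal G_0)\le\alpha$ for which all three oracles exist with regret at most $T^\eta$. The two squared loss oracles are efficient, yet every efficient learner has worst-case regret at least $\alpha T^{1/2-\eta}$. Given the log loss oracle, SquareCB.UG has regret $\tilde O(\sqrt{\alpha T^{1+\eta}})$.*

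Without a graph oracle, seeing all losses but one can be no better than bandit feedback.

**Theorem 3.4.** *Suppose Assumption 2.2 holds and $T^\eta\le K\le T$. There are a class $\mathcal F$ with an efficient proper oracle of regret at most $T^\eta$, and a class $\mathcal G$ of deterministic graphs with $\alpha(\mathcal G)=1$, on which every efficient learner has worst-case regret at least $\sqrt K\,T^{1/2-\eta}$, even with fully revealed graphs. Regret $\tilde O(\sqrt{T^{1+\eta}})$ is attained by an inefficient learner, and also by an efficient learner that sees $G_t$ before playing.*

The contexts in our lower bounds are not i.i.d. The squared loss graph oracles that we construct are improper, which Theorem 3.1 allows.

## 4. Analysis

We first prove the upper bound. We then construct the hard classes and show that regression on them is easy while exploration is hard.

### 4.1 Analysis of Algorithm 1

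The algorithm relies only on observation probabilities of order at least $1/\alpha$. Mispredicting such a probability costs order $1/\alpha^2$ in squared loss.

*Proof of Theorem 3.1.* Fix a round. Let $p$ be the sampling distribution, $M=g^\star(x_t,\cdot,\cdot)$, and $i^\star$ an optimal action. Put $d_j=\hat f_j-f^\star(x_t,j)$ and $W_j=\sum_ip_iM_{ij}\ge p_j$, and define
$$\mathcal E=\sum_jW_jd_j^2,\qquad \mathcal D=\sum_{i,j}p_i(\hat M_{ij}-M_{ij})^2 .$$
By Assumption 2.1, these are the conditional expected excess losses of the two oracles. Their sums over rounds therefore have expectations at most $\mathbf{Reg}_{\sf Sq}$ and $\mathbf{Reg}_{\sf SqG}$. The regret of the round is
$$\sum_ip_i\Delta_i-\sum_ip_id_i+(d_{i^\star}-\Delta_{i^\star}).$$
The first term is at most $(L+1)\mu/2$. The second is at most $\mu/4+\mathcal E/\mu$ by AM–GM.

For the third, let $l\le L$ be the largest level with $\Delta_{i^\star}\le2^{-l}$, so that $\Delta_{i^\star}\ge2^{-l-1}-\mu/2$. Let $V$ be the last set of this level that contains $i^\star$. More than half of the $j\in V$ satisfy $\hat M(V,j)\le\hat M(V,i^\star)$. Applying (2) to those actions shows that one of them has $M(V,j)\ge1/(4\alpha)$. Hence one of two cases holds.

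*Case 1: $M(V,i^\star)\ge1/(12\alpha)$.* Then $W_{i^\star}\ge\omega_l/(12\alpha)$, and AM–GM gives
$$d_{i^\star}-\Delta_{i^\star}\le\mu/2+2^{l-1}d_{i^\star}^2\le\mu/2+12\alpha J\mathcal E/\mu .$$

*Case 2: $|\hat M(V,j)-M(V,j)|\ge1/(12\alpha)$ for some $j$.* Jensen's inequality gives $\mathcal D\ge\omega_l/\beta$ with $\beta=144\alpha^2$. Thus $d_{i^\star}-\Delta_{i^\star}\le1\le2J\beta\mathcal D/\mu$.

Summing over rounds,
$$\mathbf{Reg}_{\sf CB}\le\frac{(L+3)\mu T}{2}+\frac J\mu\big(13\alpha\,\mathbf{Reg}_{\sf Sq}+2\beta\,\mathbf{Reg}_{\sf SqG}\big).$$
Choose $\mu$ within a factor two of $\sqrt{(\alpha\mathbf{Reg}_{\sf Sq}+\beta\mathbf{Reg}_{\sf SqG})/T}$. If this value exceeds one, the theorem is trivial.

When $M$ is binary, the absolute error of a rounded entry is at most $4(\hat M_{ij}-M_{ij})^2$. Case 2 for the rounded matrix then gives $\mathcal D\ge\omega_l/\beta$ with $\beta=48\alpha$. ∎

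### 4.2 Lower Bounds for Partially Revealed Graphs

In a small pseudorandom fraction of the rounds, one hidden action has an unusual loss. Each context discloses the hidden actions of all earlier rounds, but not the current one. The unusual losses, and certain unusual edge probabilities, encode the key that generates the hidden actions. An oracle that falls far behind the truth holds enough data to decode the key. A learner must pay to collect such data.

Throughout, $T$ is large and $\kappa$ is an integer key length that is a small power of $T$. Put $s=1/(4\kappa)$ and $\epsilon=\kappa^{-2}$.

**The code.** We need a code that keeps a secret against $D$ lookups but can be decoded from slightly more than $D$ adversarially chosen positions.

**Lemma 4.1.** *For each integer $1\le D\le T^2$, there are an integer $m\le\kappa^{O(1)}D$, a message set $\mathcal P=\{0,1\}^{m'}$ with $m'\le m$, a set $\mathcal Z\subset\mathbb Q$ with $|\mathcal Z|\le m$, and efficient maps $z_1,\dots,z_T:\mathcal P\to\mathcal Z$ and $H:\mathcal P\to\{0,1\}^\kappa$ with these properties.*

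*(a) Call $P$ good if $|z_t(P)|\le\kappa$ for all $t$, and $z_t(P)\le-1$ for at least $T/10$ indices $t$. A fraction $1-o(1)$ of the messages are good.*

*(b) For uniform $P$, any procedure that adaptively looks up at most $D$ values $z_t(P)$ distinguishes $H(P)$ from an independent uniform string with advantage at most $2^{1-\kappa}$.*

*(c) Let $a,b\in\mathbb R^T$, with $b\ge0$, each have $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/m$. One can efficiently list all $P$ with*
$$\sum_t\big[a_tz_t(P)+b_t(1-z_t(P)^2)\big]>\epsilon.$$

The proof is in Appendix A.1. We use one code with parameter $D_F$ for losses and another with parameter $D_G$ for graphs. Superscripts $F$ and $G$ distinguish them when needed.

**Defaults and patches.** There are a *safe* action, *payoff* actions $1,\dots,n$, and *markers* $\bar1,\dots,\bar n$, where $n=\lfloor(K-1)/2\rfloor$. If $K$ is even, we add a second safe action. Assume $\alpha\ge\kappa^4$, and put
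$$r=\kappa/\alpha,\qquad v=32r/s^2\le1/4.$$

The default loss is $(1-s)/2$ for a safe action and $1/2$ for all others. In the default mean graph, a safe action has no edges other than its loop. Between distinct unsafe actions, an edge has probability $r$ if it enters a payoff action and $v$ if it enters a marker.

A *patch* is a pair $(h,z)\in[n]\times\mathcal Z$ with $|z|\le\kappa$. Applied to the losses, it changes the loss of $h$ to $1/2+sz$. Applied to the graph, it changes two entries in each unsafe row $i\notin\{h,\bar h\}$:
$$g(i,h)=0,\qquad g(i,\bar h)=v(1+\delta(z)),\qquad \delta(z)=\begin{cases}sz-s^2/4&\text{for Theorem 3.2(a)},\\ sz+s^2/8&\text{for Theorem 3.2(b)}.\end{cases}$$
Note that $|\delta(z)|\le1/2$.

Edges are drawn independently. After deleting $h$ and the safe actions, every edge has probability at least $r$. An independent set of size $u=\lceil\alpha/2\rceil$ then exists with probability at most $K^u(1-r)^{u(u-1)}\le1/K$. So every default or patched graph has expected independence number at most $u+4\le\alpha$.

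**The chain.** Let
$$\Lambda=\min\{T,\ nD_F,\ D_G/(2v)\}.$$
Let $B$ be the least power of two that is at least $n\sqrt{T/\Lambda}$, and put $\pi=n/B$. Thus $\frac12\sqrt{\Lambda/T}\le\pi\le\sqrt{\Lambda/T}$.

Fix a pseudorandom generator $\mathrm{PRG}:\{0,1\}^\kappa\to\{0,1\}^\kappa\times[B]$. A key $k$ defines a chain by
$$k_T=k,\qquad(k_{t-1},h_t)=\mathrm{PRG}(k_t)\quad\text{for }t=T,\dots,1 .$$
Round $t$ is *active* if $h_t\le n$. Replacing the outputs of the generator one at a time, starting from $t=T$, shows that for uniform $k$ and every $t$,
$$(k_{t-1},h_t,\dots,h_T)\text{ is computationally indistinguishable from uniform.}\tag{3}$$

**The classes.** A context is a triple $(t,k',c)$ with $t\in[T]$, $k'\in\{0,1\}^\kappa$ and $c=(c^F,c^G)\in\{0,1\}^{2\kappa}$. The class $\mathcal F$ contains two kinds of functions. Each takes the default value wherever it is not patched.

- A *sparse* function applies one patch at each of at most $m+1$ contexts. We write $\Phi$ for the set of sparse functions.
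- A *keyed* function is indexed by a good message $P$ and a string $c$. It runs the chain from $k=c^F\oplus H(P)$. For each active $t$, it applies the patch $(h_t,z_t(P))$ at the context $(t,k_{t-1},c)$.

The class $\mathcal G$ is defined in the same way, using graph patches, the graph code and $c^G$. In particular, $\alpha(\mathcal G)\le\alpha$.

**Regression is easy.** We handle three regression problems together. Set $\lambda=1/2$ for $\mathcal F$, $\lambda=1/(4v)$ for $\mathcal G$ under squared loss, and $\lambda=1$ for $\mathcal G$ under log loss. The *gain* of a function on an example is the loss of the default minus the loss of the function.

The shifts in $\delta$ ensure that every label is an unfavorable bet on a value $z$ with mean zero and variance one.

**Lemma 4.2.** *For any example and any $h$, one can compute $w\ge0$, $a\in[-1,1]$ and $b\in[0,1]$ such that the gain of every patch $(h,z)$ is at most $w\,[az+b(1-z^2)-\epsilon]$. This gain is also at most $1/\lambda$.*

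The calculation is in Appendix A.2. It implies that a keyed function can be decoded as soon as it outperforms all sparse functions.

**Lemma 4.3.** *Given any sequence of at most $T$ examples, one can efficiently compute a list of keyed functions such that each unlisted keyed function has total gain at most that of some sparse function.*

*Proof.* Do the following for every context $(t,k',c)$ in the data. Running the chain down from $k_{t-1}=k'$ gives $h_\tau$ and $x_\tau=(\tau,k_{\tau-1},c)$ for all $\tau<t$. For active $\tau<t$, let $\Gamma_\tau(z)$ be the total gain of the patch $(h_\tau,z)$ on the examples with context $x_\tau$. Summing Lemma 4.2 gives
$$\Gamma_\tau(z)\le w_\tau\psi_\tau(z),\qquad\psi_\tau(z)=a_\tau z+b_\tau(1-z^2)-\epsilon,$$
with $w_\tau\ge0$, $|a_\tau|\le1$ and $b_\tau\in[0,1]$.

Let $S$ index the $m$ largest weights, and let $\bar w$ be the smallest weight in $S$. If there are fewer than $m$ indices, let $S$ contain them all and put $\bar w=0$. Define $w'_\tau=\min\{w_\tau,\bar w\}$.

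If $\bar w>0$, then $W=\sum_\tau w'_\tau\ge m\bar w$. In that case, apply Lemma 4.1(c) to the vectors $(w'_\tau a_\tau/W)_\tau$ and $(w'_\tau b_\tau/W)_\tau$, padded with zeros. List $(P,c)$ for every good $P$ returned.

Now take an unlisted keyed function $(P,c)$. If none of its contexts $x_1,\dots,x_T$ occurs in the data, its gain is zero, as is that of the default. Otherwise, let $t$ be the largest index such that $x_t$ occurs, and consider the run above for $x_t$. Evaluate $\Gamma_\tau$ and $\psi_\tau$ at $z_\tau(P)$. Since $(P,c)$ is unlisted, $\sum_\tau w'_\tau\psi_\tau\le0$.

For $\tau\notin S$, we have $w'_\tau=w_\tau$, so $\Gamma_\tau\le w'_\tau\psi_\tau$. For $\tau\in S$, we claim that
$$\Gamma_\tau\le\max\{\Gamma_\tau,0\}+w'_\tau\psi_\tau .$$
This is immediate if $\psi_\tau\ge0$. Otherwise it follows from $\Gamma_\tau\le w_\tau\psi_\tau\le w'_\tau\psi_\tau$.

Hence $\sum_\tau\Gamma_\tau\le\sum_{\tau\in S}\max\{\Gamma_\tau,0\}$. The required sparse function copies $(P,c)$ at $x_t$ and at each $x_\tau$ with $\tau\in S$ and $\Gamma_\tau>0$. ∎

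Exponential weights over the sparse functions and these lists gives the oracles (Appendix A.3).

**Lemma 4.4.** *There is an absolute constant $c_0$ such that each of the three problems has an efficient oracle with regret at most $\kappa^{c_0}D/\lambda$, where $D$ is the parameter of its code. The oracles $\mathsf{AlgSq}$ and $\mathsf{AlgLog}$ are proper. Moreover, $\ln|\mathcal F|\le\kappa^{c_0}D_F$.*

**Exploration is hard.** Draw $k,P^F,P^G$ independently and uniformly, and set
$$c^F=k\oplus H^F(P^F),\qquad c^G=k\oplus H^G(P^G),\qquad x_t=(t,k_{t-1},c).$$
Let $f^\star$ and $g^\star$ be the keyed functions $(P^F,c)$ and $(P^G,c)$, and let $\ell_t=f^\star(x_t,\cdot)$. Both functions use the chain of $k$. To define the game when a message is not good, clip its values $z_t$ to $[-\kappa,\kappa]$.

**Lemma 4.5.** *Let $Q=\lfloor\pi T/40\rfloor$. For every efficient learner and all large $T$, with probability at least $0.9$, both messages are good and the cumulative gap is at least $sQ/4$.*

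*Proof.* Call round $t$ a *hit* if it is active and $i_t\in\{h_t,\bar h_t\}$. Given $k$ and $c$, we can simulate the learner's feedback with few lookups.

- On a hit, look up $z_t^F(P^F)$. In every other round, all observed losses have their default values.
- On any other unsafe play in an active round, generate the edge $(i_t,\bar h_t)$ by comparing its probability with a fresh uniform $U_t\in[0,1]$. Look up $z_t^G(P^G)$ only if $U_t\le2v$, since the edge is absent otherwise.

No other feedback depends on the messages. Stop the simulation after $Q$ unsafe plays or $T$ rounds. *Abort* it if a lookup would exceed a budget of $\min\{D_F,Q/2\}$ loss lookups or $D_G$ graph lookups.

We first bound the probability of aborting. By two applications of Lemma 4.1(b), it changes by $o(1)$ if $c$ is replaced by a uniform string independent of $(k,P^F,P^G)$. Consider this modified simulation. Let $I_t$ indicate that it reaches round $t$ and that $i_t$ is unsafe.

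The key $k_{t-1}$ determines all earlier keys and $h_1,\dots,h_{t-1}$. So $(I_t,i_t)$ can be computed efficiently from $k_{t-1}$ and randomness independent of $k$. By (3), the probabilities of attempting a loss lookup and a graph lookup in round $t$ are at most
$$\mathbb E[I_t]/B+o(1/T)\qquad\text{and}\qquad2v\pi\,\mathbb E[I_t]+o(1/T).$$
We have $\sum_tI_t\le Q$ and $\pi Q\le\Lambda/40$. Since $B\ge n\ge80$ for large $T$,
$$\frac QB\le\frac{\min\{D_F,Q/2\}}{40},\qquad2v\pi Q\le\frac{D_G}{40}.$$
By Markov's inequality, the original simulation aborts with probability at most $1/20+o(1)$.

Call round $t$ *valuable* if it is active and $z_t^F(P^F)\le-1$. If $P^F$ is good and the $h_t$ are truly uniform, the number of valuable rounds is binomial with mean at least $\pi T/10\ge4Q$, which tends to infinity. So by Lemma 4.1(a), Chebyshev's inequality and (3), with probability $1-o(1)$ both messages are good and at least $2Q$ rounds are valuable.

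Suppose this happens and there is no abort. If the learner makes $Q$ unsafe plays, at least $Q/2$ of them are not hits, and each of these has gap at least $s/2$. Otherwise, it plays safe in at least $Q$ valuable rounds, each with gap at least $s/2$. ∎

*Proof of Theorem 3.2.* Take $\kappa=\lfloor T^{\eta/(c_0+10)}\rfloor$. For each of the two classes, set $D=\lfloor\lambda R/\kappa^{c_0}\rfloor$, where $R$ is $R_F$ or $R_G$. Then $1\le D\le T^2$, and Lemma 4.4 supplies the required oracles.

Since $1/v=\alpha/(512\kappa^3)$, we have
$$\Lambda=\Omega(\kappa^{-c_0-6})\cdot\begin{cases}\min\{T,\ KR_F,\ \alpha^2R_G\}&\text{in case (a)},\\ \min\{T,\ KR_F,\ \alpha R_G\}&\text{in case (b)}.\end{cases}$$
Gaps are nonnegative. By Lemma 4.5, some fixed key and pair of good messages therefore give
$$\mathbf{Reg}_{\sf CB}\ge0.9\,sQ/4=\Omega(\sqrt{T\Lambda}/\kappa).$$
By the choice of $\kappa$, this exceeds the stated bounds for large $T$. ∎

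*Proof of Corollary 3.3.* Use case (a) with $R_F=R_G=T^\eta$, but generate $P^G$ pseudorandomly from a $\kappa$-bit seed. Given $P^G$, the event in Lemma 4.5 can be tested efficiently by running the game. Its probability thus remains at least $0.8$.

Let $\mathcal G_0$ consist of the keyed functions whose message is a good output of this generator. Then $|\mathcal G_0|\le2^{3\kappa}$, the lower bound holds on $\mathcal G_0$, and the squared loss oracle for $\mathcal G$ also serves $\mathcal G_0$. Lemma A.1, applied to all of $\mathcal G_0$, gives a proper log loss oracle with regret $4\ln|\mathcal G_0|\le T^\eta$. The last claim follows from (1). ∎

### 4.3 Lower Bound for Fully Revealed Graphs

*Proof of Theorem 3.4.* Keep the losses and contexts above, with $R_F=T^\eta$, $D_G=1$ and $\Lambda=\min\{T,nD_F\}$. Let $G_t$ be complete, except that in an active round no other action has an edge into $h_t$. Then $\alpha(G_t)=1$. The graph is determined by $(k,t)$, so it is realized by a class with $|\mathcal G|\le2^\kappa$.

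The simulation in Lemma 4.5 can reveal all of $G_t$ after the play without a graph lookup. The rest of that proof is unchanged and gives the lower bound.

For the upper bounds, apply Theorem 3.1 with $\alpha=1$. A learner that sees $G_t$ in advance uses $\hat M=G_t$, so that $\mathcal D=0$. An inefficient learner applies Lemma A.1 to $\mathcal G$, with the complete graph as the default, and obtains $\mathbf{Reg}_{\sf SqG}\le8\kappa$. ∎

## A. Omitted Details in Section 4

### A.1 Proof of Lemma 4.1

We use three published results.

- **Guruswami and Sudan (1999).** Given $u$ distinct points of $\mathbb F_q^2$, which may share first coordinates, one can list in time $\mathrm{poly}(u,q)$ all polynomials of degree at most $d$ that pass through more than $\sqrt{du}$ of them.
- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). For a uniform sign vector $\xi$, a matrix $A$ and $u>0$,
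$$\Pr\big[|\xi^\top A\xi-\operatorname{tr}A|\ge u\big]\le2\exp\big(-\Omega(\min\{u^2/\|A\|_F^2,\ u/\|A\|\})\big).$$
- **Bellare and Rompel (1994).** Let $w\ge4$ be even. If $X$ is a sum of $w$-wise independent $[0,1]$-valued variables and $\nu=\mathbb EX$, then
$$\Pr[|X-\nu|\ge u]\le8\big((w\nu+w^2)/u^2\big)^{w/2}.$$

**Construction.** Let $d=\kappa(D+6)$. Let $q$ and $N_0$ be the least powers of four that are at least $d\kappa^{33}$ and $\kappa^{33}$, respectively. Put
$$N=qN_0,\qquad\rho=\kappa^5,\qquad m=\rho N,\qquad\zeta=\kappa^{-8}/4 .$$
Note that $\ln N=O(\ln T)=o(\kappa)$.

Choose words $C(y)\in\{\pm1\}^{N_0}$, one for each $y\in\mathbb F_q$, with pairwise inner products at most $\zeta^2N_0/8$. Random words satisfy this with probability $1-q^2e^{-\Omega(\kappa)}$, by Hoeffding's inequality.

The messages are the polynomials over $\mathbb F_q$ of degree less than $d$. Let $\theta(P)\in\{\pm1\}^N$ be the concatenation of the words $C(P(x))$ over $x\in\mathbb F_q$. Draw independent uniform $\xi_1,\dots,\xi_T\in\{\pm1\}^N$, and set
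$$z_t(P)=\langle\xi_t,\theta(P)\rangle/\sqrt N .$$
These values lie in a set of $N+1$ rationals. Each random choice in this proof succeeds with probability $1-o(1)$ and is then fixed as public advice.

**Proof of (a).** For fixed $P$, the $z_t(P)$ are independent normalized sums of signs. Hoeffding's inequality gives $\Pr[|z_t|>\kappa]\le2e^{-\kappa^2/2}$. The central limit theorem gives $\Pr[z_t\le-1]\ge0.15$ for large $N$. Thus $P$ is good with probability $1-o(1)$. Apply Markov's inequality to the fraction of messages that are not good.

**Proof of (b).** Fix the $\xi_t$. A *cell* is a subset of $\mathcal P$ defined by the outcomes of $D$ lookups. There are at most $(T(N+1))^D\le2^{\kappa D}$ cells. Call a cell *heavy* if it has at least $2^{-\kappa(D+1)}|\mathcal P|$ elements. A heavy cell has at least $2^{5\kappa}$ elements, and the other cells have total measure at most $2^{-\kappa}$.

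Let $w=2D+4$, and identify $\mathcal P$ with a finite field. Let $H$ output the first $\kappa$ bits of a random polynomial of degree less than $w$ over that field. Its values are uniform and $w$-wise independent.

For a heavy cell $Y$ and a string $y$, the count $|Y\cap H^{-1}(y)|$ has mean $\nu=2^{-\kappa}|Y|\ge2^{4\kappa}$. By the Bellare–Rompel bound, it is below $(1-2^{-\kappa})\nu$ with probability at most
$$8\,(2w\,2^{-2\kappa})^{w/2}\le8\cdot2^{-\kappa(D+2)}.$$
By a union bound, we can fix $H$ so that this happens for no pair $(Y,y)$.

It suffices to consider deterministic procedures that make exactly $D$ lookups. On input $y$, the transcripts of such a procedure partition $\mathcal P$ into cells. If $y$ is independent and uniform, the outcome $(y,Y)$ has probability $2^{-\kappa}|Y|/|\mathcal P|$. If $y=H(P)$ and $Y$ is heavy, its probability is at least $1-2^{-\kappa}$ times this value. The total variation distance is therefore at most $2\cdot2^{-\kappa}$.

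**Proof of (c).** We first decode from a correlated vector, and then show how to find one.

*Step 1: given a unit vector $e$, we can list all $P$ with $\langle e,\theta(P)\rangle\ge\kappa^{-4}\sqrt N$.*

Entries of $e$ with magnitude above $2\kappa^4/\sqrt N$ contribute at most $\kappa^{-4}\sqrt N/2$ to the inner product. Set them to zero and divide by $2\kappa^4/\sqrt N$. This gives $y\in[-1,1]^N$ with $\langle y,\theta(P)\rangle\ge\zeta N$.

For each block $y_x$ of length $N_0$, collect the points $(x,x')$ with $\langle y_x,C(x')\rangle\ge\zeta N_0/2$. If a block yields $u$ points, Cauchy–Schwarz applied to the sum of their words gives
$$u^2\zeta^2/4\le u+u^2\zeta^2/8,$$
so $u\le8/\zeta^2$. There are thus at most $8q/\zeta^2$ points in all. By averaging, $P$ passes through at least $\zeta q/2$ of them. Since $q>32d/\zeta^4$, the Guruswami–Sudan algorithm finds $P$.

*Step 2: with probability $1-o(1)$, all admissible $a$ and $b$ satisfy the following.*

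1. The vector $\sum_ta_t\xi_t$ has norm at most $\kappa$.
2. The matrix $M_b=\sum_tb_t(I-\xi_t\xi_t^\top)$ has fewer than $\rho$ eigenvalues that are at least $\epsilon/4$.

For the first claim, convexity lets us take $a=\sigma/m$, where $\sigma\in\{0,\pm1\}^T$ has at most $m$ nonzero entries. The coordinates $X$ of $\sum_t\sigma_t\xi_t$ are independent and satisfy $\mathbb Ee^{X^2/(4m)}\le\sqrt2$. So the claim fails for this $\sigma$ with probability at most $2^{N/2}e^{-\kappa^2m/4}$. There are at most $(2T+1)^m$ choices of $\sigma$, and a union bound applies.

For the second claim, it suffices to show that $\operatorname{tr}(M_b\Pi)<\rho\epsilon/4$ for every orthogonal projection $\Pi$ of rank $\rho$. By linearity, we may take $b=\mathbf 1_S/m$ with $|S|\le m$.

Write $\Pi=UU^\top$ with $U\in[-1,1]^{N\times\rho}$. Partition this box into cubes of side $\epsilon/(16N^2)$, and keep one projection from each cube that contains such a $U$. This gives a net of size $e^{O(m\ln T)}$. The entries of $M_b$ lie in $[-1,1]$, so passing to the net changes the trace by at most $\rho\epsilon/8$.

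For fixed $S$ and $\Pi$, apply the Hanson–Wright inequality to the block-diagonal matrix with $|S|$ copies of $\Pi$:
$$\Pr\Big[\sum_{t\in S}(\rho-\xi_t^\top\Pi\xi_t)\ge m\rho\epsilon/8\Big]\le2e^{-\Omega(m\rho\epsilon^2)}=2e^{-\Omega(m\kappa)}.$$
A union bound over the net and the at most $(T+1)^m$ sets $S$ proves the claim.

*Step 3: decoding.* Let $P$ satisfy the inequality in (c), and put $\hat\theta=\theta(P)/\sqrt N$. Then
$$\Big\langle\sum_ta_t\xi_t,\hat\theta\Big\rangle>\epsilon/2\qquad\text{or}\qquad\hat\theta^\top M_b\hat\theta>\epsilon/2 .$$

In the first case, the unit vector in the direction of $\sum_ta_t\xi_t$ has inner product at least $\epsilon/(2\kappa)\ge\kappa^{-4}$ with $\hat\theta$.

In the second case, we use $M_b\preceq I$. It implies that the projection of $\hat\theta$ onto the eigenvectors with eigenvalue at least $\epsilon/4$ has squared length at least $\epsilon/4$. So any orthonormal eigenbasis contains a vector $e$ with
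$$|\langle e,\hat\theta\rangle|\ge\sqrt{\epsilon/(4\rho)}\ge\kappa^{-4}.$$

Running Step 1 on these at most $2N+1$ unit vectors therefore finds $P$. ∎

### A.2 Proof of Lemma 4.2

We bound the gain by $A_1z+A_2(1-z^2)-A_0$, where $A_2\ge0$ and $A_0\ge(s/32)\max\{|A_1|,A_2\}$. Since $s/32\ge\epsilon$, we may then take $w=A_0/\epsilon$, $a=A_1/w$ and $b=A_2/w$. If the patch changes no labeled entry, we take $w=a=b=0$.

*Losses.* If action $h$ has label $y$, the gain is
$$s(2y-1)z+s^2(1-z^2)-s^2 .$$
This has the required form, and it is at most $1/4$.

*Graphs, squared loss.* Here $\delta=sz-s^2/4$. Column $h$ contributes at most $r^2\le v^2s^2/4$. If the marker $\bar h$ has label $0$, its column contributes
$$-v^2(2\delta+\delta^2)\le v^2\big[(s^3/2-2s)z+s^2(1-z^2)-s^2/2\big],$$
and we take $A_0=v^2s^2/4$. If its label is $1$, the column contributes at most
$$2v(1-v)\delta\le2v(1-v)sz-3vs^2/8,$$
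and we take $A_0=vs^2/4$. In both cases the gain is at most $r^2+2v|\delta|\le4v$.

*Graphs, log loss.* Here $\delta=sz+s^2/8$. Column $h$ contributes at most $-\ln(1-r)\le2r=vs^2/16$. If the marker has label $1$, its column contributes
$$\ln(1+\delta)\le\delta-\delta^2/4\le(s-s^3/16)z+\tfrac{s^2}4(1-z^2)-s^2/8,$$
and we take $A_0=s^2/16$. If its label is $0$, the column contributes
$$\ln\Big(1-\frac{v\delta}{1-v}\Big)\le-\frac{vs}{1-v}z-\frac{vs^2}8,$$
and we take $A_0=vs^2/16$. In both cases the gain is at most $2r+|\delta|\le1$. ∎

### A.3 Proof of Lemma 4.4

A scalar loss is *$\lambda$-mixable* on an interval if, for every random $u$ in that interval, there is a prediction $\hat u$ with $e^{-\lambda\ell(\hat u,y)}\ge\mathbb Ee^{-\lambda\ell(u,y)}$ for all labels $y$ (Vovk, 1998). On $[0,1]$, Jensen's inequality shows that $\hat u=\mathbb Eu$ works for squared loss with $\lambda=1/2$ and for log loss with $\lambda=1$.

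For binary labels, squared loss is also $1/(4v)$-mixable on $[0,2v]$. To see this, put $X=e^{-\lambda u^2}$ and $Y=e^{-\lambda(1-u)^2}$. The slope
$$\frac{dY}{dX}=-\frac{1-u}{u}e^{\lambda(2u-1)}$$
is nondecreasing in $u$ whenever $2\lambda u(1-u)\le1$, which holds on this interval. Since $X$ decreases in $u$, $Y$ is a concave function of $X$. The $\hat u$ defined by $e^{-\lambda\hat u^2}=\mathbb EX$ therefore works for both labels.

The next lemma avoids a factor $K$ when an example has many labels.

**Lemma A.1.** *Let $\ell$ be $\lambda$-mixable on the range of the experts' predictions. Suppose that in each round the labeled coordinates form two groups, and that each expert differs from a common default of finite loss in at most one coordinate per group. Run exponential weights over $E$ experts with rate $\lambda/4$, and predict $\hat u$ in each coordinate. The regret is at most $(4/\lambda)\ln E$.*

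*Proof.* Draw an expert according to the current weights. Let $X_j\ge0$ be the exponential of $\lambda$ times its gain in coordinate $j$. Split each group according to whether $\mathbb EX_j\ge1$. In each of the four resulting sets $\mathcal J$, at most one $X_j$ differs from $1$. Therefore
$$\mathbb E\prod_{j\in\mathcal J}X_j=1+\sum_{j\in\mathcal J}(\mathbb EX_j-1)\le\prod_{j\in\mathcal J}\mathbb EX_j .$$
The inequality holds because the summands have the same sign and are at least $-1$.

Hölder's inequality now gives $\mathbb E\prod_jX_j^{1/4}\le\prod_j(\mathbb EX_j)^{1/4}$. By mixability, the right side is at most the exponential of $\lambda/4$ times the gain of our prediction. The left side is the factor by which the total weight changes, measured relative to the default. Multiplying over rounds and comparing with the weight of any one expert proves the claim. ∎

For graphs, we apply the lemma to the entries that a patch can change and copy the default elsewhere. The two groups are the payoff actions and the markers.

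**The oracle.** Let $\mathcal L_\tau$ be the list from Lemma 4.3 for the first $\tau$ examples, with $\mathcal L_0=\mathcal L_{T+1}=\emptyset$. Pad all lists with the default function to a common length $L_0=\mathrm{poly}(T)$.

An expert is a triple $(\phi,\tau,j)\in\Phi\times[T+1]\times[L_0]$. It follows $\phi$ before round $\tau$, the default in round $\tau$, and the $j$-th member of $\mathcal L_\tau$ afterwards. We run Lemma A.1 on these experts. In each round, every expert uses a member of the class determined by earlier examples. So the oracle is proper whenever $\hat u$ is the mean.

**Regret.** Every sparse function is an expert with $\tau=T+1$. A keyed function that is never listed is matched by a sparse function, by Lemma 4.3.

Suppose a keyed function first appears in $\mathcal L_\tau$. By Lemma 4.3, some sparse function does at least as well on the first $\tau-1$ examples. By Lemma 4.2, the default does at most $1/\lambda$ worse in round $\tau$. So some expert is within $1/\lambda$ of the keyed function, and the regret is at most
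$$\frac{1+4\ln\big(|\Phi|(T+1)L_0\big)}{\lambda}.$$
We have $\ln|\Phi|\le(m+1)\ln(1+T2^{3\kappa}nm)=O(m\kappa)$, and there are at most $2^{m+2\kappa}$ keyed functions. Since $m\le\kappa^{O(1)}D$, both bounds in Lemma 4.4 follow.

**Running time.** A prediction requires only the weighted distribution of the patch at the queried context. Relative to the default, the weight of a sparse function is a product over its patched contexts. Let $W_x$ be the sum of the weights of all patches at context $x$. The total weight of $\Phi$ is the sum of the coefficients of degrees $0,\dots,m+1$ in
$$\prod_{x\in\mathcal X}(1+W_xX).$$
All unseen contexts have the same $W_x$, so their factors are expanded by the binomial theorem. At most $T$ other factors remain. Omitting the factor of the queried context gives, in the same way, the weight of each patch there.

In round $t$, this handles the experts with $\tau>t$. The remaining experts form polynomially many groups indexed by $(\tau,j)$, and each group makes a single prediction. The weight of a group is the total weight of $\Phi$ after $\tau-1$ examples, multiplied by the exponentiated gain of its listed function after round $\tau$. All of these quantities are computable in polynomial time. ∎
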